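\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\bomega}{{\bm\omega}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bv}{{\bm v}}
\newcommand{\be}{{\bm e}}
\newcommand{\bd}{{\bm d}}
\newcommand{\bp}{{\bm p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Local estimators in spherical ESPRIT]
{Sharp Error Bounds for Local Estimators\\ in Spherical ESPRIT}
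\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how accurately one target can be located by methods that,
like spherical ESPRIT, compare aperture phases across chords of limited
length. Let $\kappa\ge1$ be the wavenumber, $\eta\le1/10$ the subspace
error, and $h\le1$ the longest chord. Among adaptive procedures built
from integrals of rotation-equivariant local tensors of bounded order,
the minimax error has order
$\min\{1,\eta/\kappa+\eta^2/(\kappa h)\}$. Neither linearity nor
continuity is assumed. The lower bound comes from two smooth functions,
close to different atoms, whose local patches are exact rearrangements
of one another up to phase. An average of paired-small-circle
correlations attains the bound.

We also treat fixed finite sums of atoms as $\kappa\to\infty$, without
equivariance. For Lipschitz local estimators with Fourier displacement
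$q\ge1$, sensitivity bound $\Lambda\ge100$, and derivatives of any
order, the least worst-case bias has order $\eta^2/(q+\log\Lambda)$.
An example just outside pointwise dominance gives the phase-gradient
estimate more than twice the worst bias of the generator estimate.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Spherical ESPRIT \cite{F} recovers target locations from the variation
of a signal basis across the aperture. One version measures this
variation by derivatives, and the other by finite shifts. Under
perturbation, the derivative version can keep a bias at arbitrarily
high frequency. We ask whether a better use of derivatives can remove
that bias and, if not, how long a shift is needed.

One target is enough to pose the question. Let $\mu$ be normalized
surface measure on $\Sph^2$, and put
\[
 \varphi_{\bx}(\bomega)=e^{i\kappa\bomega\cdot\bx},\qquad
 P_{\bomega}=I_3-\bomega\bomega^T.
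\]
Call $(\bx,f)$ \emph{admissible} if $\bx\in B_1(0)\subset\R^3$,
$f\in C^\infty(\Sph^2)$, and, in $L^2(\mu)$,
\begin{equation}\label{eq:admissible}
 \|f\|=1,\qquad 1-|\langle\varphi_{\bx},f\rangle|^2\le\eta^2.
\end{equation}
Equivalently, $f$ is a unit vector and some multiple of $f$ lies within
$\eta$ of $\varphi_{\bx}$. The generator and phase-gradient estimates
of \cite{F} are
\begin{equation}\label{eq:estimates}
 \by_g=\frac1\kappa\Bigl(\int|f|^2P_{\bomega}\,d\mu\Bigr)^{-1}
       \int\Im(\overline f\,\nabla_{\Sph^2}f)\,d\mu,\qquad
 \bx^{\rm ph}=\frac3{2\kappa}\int\Im\frac{\nabla_{\Sph^2}f}{f}\,d\mu,
\end{equation}
the second for nonvanishing $f$. For orthonormal $\bomega,\bv$ and a
chord length $\eps$, let
\begin{equation}\label{eq:pair}
 \bomega_\pm=\sqrt{1-\eps^2/4}\,\bomega\pm\eps\bv/2,\qquad
 f_\pm=f(\bomega_\pm).
\end{equation}
The paired-circle method reads $\kappa\eps\,\bv\cdot\bx$ from the phase
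of the mean of $\overline{f_-}f_+$ over $\bomega\perp\bv$.

If the perturbation is a second atom at $\bz$, then $\by_g-\bx$ tends
to $\eta^2(\bz-\bx)$ \cite[Appendix~D]{F}. Two remedies are given in
\cite{F}. One is a long shift. The other is $\bx^{\rm ph}$, whose error
is $O(\kappa^{-1})$ when the target atom dominates the perturbation at
every aperture point \cite[Appendix~E]{F}. The second remedy suggests
that nonlinear processing of derivatives might replace finite shifts.

Under the subspace bound \eqref{eq:admissible} it cannot, in the
following sense. Each method above integrates expressions that depend
only on the restriction of $f$ to a cap, up to a constant phase. We
allow all such expressions on caps of diameter $h$, provided they are
rotation-equivariant tensors of bounded order. They may be chosen
adaptively, and their integrals may be combined in any way. For
$\kappa\ge1$, $\eta\le1/10$, and $h\le1$, the least worst-case error
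then has order
\begin{equation}\label{eq:rate}
 \mathcal E=\min\Bigl\{1,\ \frac\eta\kappa+\frac{\eta^2}{\kappa h}\Bigr\}.
\end{equation}
Table~\ref{tab:regimes} lists the three scales in this formula.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Chord $h$ & Minimax error & Interpretation\\
\midrule
$1/\kappa$ & $\eta^2$ & Order of the generator bias\\
$\eta^2$ & $1/\kappa$ & Shortest chord giving an error on the scale of a MUSIC well\\
$\eta$ & $\eta/\kappa$ & Shortest chord giving the unrestricted optimal error\\
\bottomrule
\end{tabular}
\medskip
\caption{Orders of magnitude in \eqref{eq:rate} when $\kappa\eta^2\ge1$.}
\label{tab:regimes}
\end{table}

\section{Related literature and contributions}

The closest work is Fannjiang's spherical form \cite{F} of the ESPRIT
method of Roy and Kailath \cite{RK}. Its bias calculation concerns one
least-squares estimator, and its long-shift error bound concerns a
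two-atom mixture. Fannjiang and Nguyen \cite[Theorem~2.5]{FN} show that
the minimax error over all estimators has order $\eta/\kappa$ on
suitable classes of separated clouds. It is attained by MUSIC, which
uses phases coherently over the whole sphere. The first term of
\eqref{eq:rate} is the one-target form of their rate. Our subject is
the second term.

An upper bound of the same shape as that term occurs in quantum phase
estimation. Ni, Li, and Ying \cite{NLY} locate an eigenphase of weight
$1-\eta^2$ to accuracy $O(\eta^2/q)$ from correlations at lags up to
$q$. Our algorithm uses increasing lags, as do theirs and that of
\cite{F}. Coherent interferometry \cite{BPT} also forms images from
correlations between nearby receivers. These methods use quadratic
statistics of the data, whereas our lower bounds cover nonlinear ones.

Two familiar lower-bound arguments do not suffice here. Replacing the
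data by another atom on a fraction $\eta^2$ of the aperture is a
contamination in the sense of robust statistics \cite{Ha}. It moves a
mean of local frequencies, but need not move a median. The closeness
of two atoms on a single window, used for example by Price and Song
\cite{PS}, does not apply when all overlapping windows are inspected.

We instead match the entire distribution of local patches. The
arithmetic mechanism appears in an example of Puccetti, Rigo, Wang,
and Wang \cite[Example~2.6]{PRWW}: three distributions on signed powers
of two can be coupled to have constant sum $0$, and also constant sum
$1$. We apply modular versions of this identity to phase jumps. The
additional work is to match the two-dimensional patterns where the
jumps begin and end, at small cost in $L^2$. Finally, the high-frequency
limit of a phase-gradient integral is a mean motion in the sense of
Weyl \cite{W}, and the phase slips in our last example correspond to
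the clicks studied by Rice \cite{R}.

\subsection{Contributions of this paper}
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item \textbf{Exact local equivalence.}
Two admissible functions with different targets can have identical
equivariant local statistics up to a prescribed order. This gives the
lower bound in \eqref{eq:rate} (Theorem~\ref{thm:main}) and a
resolution limit for continuous local objectives with no symmetry
(Corollary~\ref{cor:objective}).

\item \textbf{Optimal recovery by paired circles.}
For $\eta\le1/10$, averaging over circle axes gives error at most
$3\eta/\kappa+6\eta^2/(\kappa h)$, with no assumption of pointwise
dominance or of a known phase branch (Theorem~\ref{thm:upper}).

\item \textbf{Derivatives versus shifts.}
For Lipschitz local estimators and fixed finite scenes at high
frequency, a reduction of the bias without a longer shift is possible,
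but it requires exponentially large sensitivity
(Theorem~\ref{thm:scenes}).

\item \textbf{Sharpness of pointwise dominance.}
The threshold $1$ in the dominance condition of \cite{F} cannot be
raised, even for perturbations of arbitrarily small energy
(Proposition~\ref{prop:phase}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:local} defines the estimators and states the minimax
theorem. Sections~\ref{sec:lower} and \ref{sec:upper} prove its two
halves. Section~\ref{sec:scenes} treats finite scenes, and
Section~\ref{sec:conclusion} concludes. The appendix proves
Theorem~\ref{thm:scenes}.

\section{Local estimators}\label{sec:local}

In Sections~\ref{sec:local}--\ref{sec:upper}, we assume $\kappa\ge1$,
$0<\eta\le1/10$, and $0<h\le1$. The cap of diameter $h$ centered at
$\bomega$ is
\[
 C_h(\bomega)=\{\bomega'\in\Sph^2:\bomega'\cdot\bomega\ge\sqrt{1-h^2/4}\}.
\]
A function $W(\bomega,f)$ is \emph{$h$-local} if
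$W(\bomega,f)=W(\bomega,g)$ whenever $g=cf$ on $C_h(\bomega)$ for a
constant $c$ with $|c|=1$.

Fix an integer $M\ge1$. A \emph{local estimator of chord $h$ and order
$M$} computes a finite or infinite sequence of statistics and an
output,
\begin{equation}\label{eq:estimator}
 S_k=\int_{\Sph^2}W_k(\bomega,f;S_1,\ldots,S_{k-1})\,d\mu(\bomega),
 \qquad \widehat\bx(f)=\Theta(S_1,S_2,\ldots).
\end{equation}
For fixed values of the earlier statistics, $W_k$ is $h$-local. Its
values are tensors over $\R^3$ of some order at most $M$, and
\begin{equation}\label{eq:equivariance}
 W_k(G\bomega,f\circ G^{-1};GS_1,\ldots,GS_{k-1})
 =G\,W_k(\bomega,f;S_1,\ldots,S_{k-1}),\qquad G\in\mathrm{SO}(3).
\end{equation}
The integrals must exist for all admissible data. The map $\Theta$ is
arbitrary, and all the maps may depend on $\kappa,h,\eta$.

The generator estimate has order $2$ and is local for every $h$. The
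phase-gradient estimate has the same form, with order $1$, where it is
defined. Scalar weights may involve derivatives of any order, so
clipped, trimmed, and iteratively reweighted versions are included.
Some limit on the statistics is needed: if every cap were reported
together with its center, a nonvanishing $f$ could be reassembled by
aligning phases on the overlaps.

Let $\mathfrak R_M(\kappa,h,\eta)$ be the infimum, over these
estimators, of the supremum of $|\widehat\bx(f)-\bx|$ over admissible
pairs.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for $\kappa\ge1$,
$0<\eta\le1/10$, $0<h\le1$, and $M\ge1$,
\[
 cM^{-2}\,\mathcal E\le\mathfrak R_M(\kappa,h,\eta)\le6\,\mathcal E,
\]
with $\mathcal E$ as in \eqref{eq:rate}. The factor $M^{-2}$ can be
omitted when
\begin{equation}\label{eq:small-h}
 h\le\frac{\eta}{400(M+1)^2}.
\end{equation}
\end{theorem}

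\section{Locally equivalent aperture functions}\label{sec:lower}

The phase of an atom on the third axis can be approximated by a
staircase in latitude. We replace each step by a narrow pattern of
phases that can be rearranged into a pattern with no net step. We first
build the patterns as integer arrays and then place them on the sphere.

\subsection{Two arrays with the same tiles}

Consider integer arrays whose columns are indexed by $\Z/2m\Z$. A
\emph{tile at level $i$} is a $2\times2$ subarray in rows $i,i+1$ and
two consecutive columns. Two tiles are identified if, modulo $m$, they
differ by a constant.

\begin{proposition}\label{prop:arrays}
Let $m=3^N$ with $N\ge4$. There are arrays $A^0,A^1$, with rows
$0,\ldots,9$, such that:
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item row $0$ of $A^\sigma$ is identically $0$, and row $9$ is
identically $\sigma$;
\item at every level, $A^0$ and $A^1$ have the same multiset of tiles;
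\item $\sum_c\bigl(\sum_{i\le4}A^\sigma(i,c)^2
 +\sum_{i\ge5}(A^\sigma(i,c)-\sigma)^2\bigr)\le10m^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with rows $0,\ldots,4$. For $0\le k<N$, put $w_k=3^{N-1-k}$
and define the columns
\begin{gather*}
 U_{k,0}=-3^k(0,1,1,1,0),\quad U_{k,1}=-3^k(0,0,1,1,0),\quad
 U_{k,2}=-3^k(0,0,0,1,0),\\
 V_k=-3^k(0,1,2,3,0),\qquad E=(0,0,0,0,1).
\end{gather*}
Each array contains one run of each of these $4N+1$ columns, with the
following lengths:
\[
\begin{array}{c|ccc}
 &U_{k,j}&V_k&E\\\hline
 \sigma=0&1+w_k&1&1\\
 \sigma=1&1&1+w_k&1+m
\end{array}
\]
Start the run of $E$ at column $0$, follow every run by a zero column,
and fill the remaining positions with zero columns. Since
$\sum_kw_k=(m-1)/2$, the runs and their separators need at most
$8N+2+(3m-1)/2$ positions. This is at most $2m$ for $N\ge4$.

The tiles that straddle an end of a run are the same in both arrays.
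Every other tile has two equal columns, so it is determined by its
\emph{jump}, the entry in row $i+1$ minus the entry in row $i$,
modulo $m$. A run of length $1+w$ contains $w$ such tiles at each level.

At a level $i\le2$, the nonzero jumps are the numbers $-3^k$. Each
occurs $w_k$ times, within the run of $U_{k,i}$ for $\sigma=0$ and
within the run of $V_k$ for $\sigma=1$. At level $3$ and for $\sigma=0$,
the jump $3^k$ occurs $3w_k=3^{N-k}$ times, $0\le k<N$. For $\sigma=1$,
the run of $E$ supplies the jump $1$ exactly $3^N$ times, and the run
of $V_{k-1}$ supplies $3^k$ exactly $w_{k-1}=3^{N-k}$ times,
$1\le k\le N$. The last jump $3^N$ is zero modulo $m$. Thus the nonzero
jumps have equal multiplicities. So do the zero jumps, because each
level has $2m$ tiles. This proves (ii) at levels $0,\ldots,3$.

Complete the arrays by
\[
 A^\sigma(9-i,c)=\sigma-A^\sigma(i,c-m),\qquad 0\le i\le4.
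\]
This gives (i), and it gives (ii) at levels $5,\ldots,8$. At level $4$,
write a column as the pair of its entries in rows $4$ and $5$. These
pairs are
\[
\begin{array}{c|cccc}
 &c=0&0<c<m&c=m&m<c<2m\\\hline
 \sigma=0&(1,0)&(0,0)&(0,-1)&(0,0)\\
 \sigma=1&(1,0)&(1,1)&(1,0)&(0,0)
\end{array}
\]
Each array has four nonconstant tiles at this level. Both have the two
transitions between $(0,0)$ and $(1,0)$, one in each direction. The
other two are between $(0,0)$ and $(0,-1)$ for $\sigma=0$, and between
$(1,1)$ and $(1,0)$ for $\sigma=1$. They differ by the constant $1$,
which proves (ii).

The two sums in (iii) are equal, and each is at most
\[
 \sum_k9^k(20+14w_k)+m+1
 \le\Bigl(\frac{20}8+\frac{14}6\Bigr)m^2+m+1\le5m^2.\qedhere
\]
\end{proof}

\subsection{Transfer to the sphere}

Let $R_\alpha$ be the rotation through $\alpha$ about the third axis.

\begin{proposition}\label{prop:pair}
Assume \eqref{eq:small-h}. There are admissible pairs $(\bx_0,f_0)$
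and $(\bx_1,f_1)$, with $\bx_0=0$ and $\bx_1$ on the third axis, such that
\begin{equation}\label{eq:gap}
 \frac1{6000}\min\Bigl\{1,\frac{\eta^2}{\kappa h}\Bigr\}
 \le|\bx_1|\le\frac12
\end{equation}
and the following properties hold.
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item For every $\bomega$ there is a measure-preserving bijection
$\chi$ of $\R/2\pi\Z$ such that, for all $\alpha$,
\begin{equation}\label{eq:rearrangement}
 f_1\circ R_{\chi(\alpha)}=c(\alpha)\,f_0\circ R_\alpha
 \quad\text{on }C_h(\bomega),\qquad |c(\alpha)|=1.
\end{equation}
\item Both functions are invariant under $R_{2\pi/(M+1)}$.
\item $\|\nabla_{\Sph^2}^jf_\sigma\|_\infty\le C_jh^{-j}$ for all
$j\ge0$, where $C_j$ depends only on $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $m=3^N$ so that $\delta=2\pi/m$ lies in $(\eta/12,\eta/4]$.
Then $N\ge4$. Set
\[
 J=\Bigl\lfloor\min\Bigl\{\frac\eta{120h},\frac\kappa\delta\Bigr\}\Bigr\rfloor,
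 \qquad \bx_1=\frac{J\delta}{2\kappa}\be_3.
\]
The minimum is at least one, so $J$ is at least half of it. This gives
\eqref{eq:gap}. By \eqref{eq:small-h},
\begin{equation}\label{eq:room}
 Jh\le\frac\eta{120},\qquad h\sqrt J\le\frac\eta{200(M+1)}.
\end{equation}
Put $t_j=-1+(2j-1)/J$ for $1\le j\le J$, and $n(t)=\#\{j:t_j\le t\}$.
Then
\begin{equation}\label{eq:staircase}
 |n(t)-J(t+1)/2|\le1/2,\qquad -1\le t\le1.
\end{equation}

The latitudes $\beta_j=\arcsin t_j$ are at least $2/J>50h$ apart and at
least $\sqrt{2/J}$ from the poles. Divide the band of latitudes
$[\beta_j-25h,\beta_j+25h)$ into rows $0,\ldots,9$ of width $5h$,
from south to north. Rows $1,\ldots,8$ form the $j$th \emph{collar}.
Divide the longitudes into $2m(M+1)$ half-open columns of equal width
\[
 \gamma=\frac{\delta}{2(M+1)}>\frac\eta{24(M+1)}.
\]
Define $\theta_\sigma=\sigma(j-1)+A^\sigma(i,c)$ on row $i$, column $c$
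of the $j$th band, and $\theta_\sigma=\sigma n(\omega_3)$ elsewhere.
The two formulas agree on rows $0$ and $9$. Let
$g_\sigma=e^{i\delta\theta_\sigma}$. These functions satisfy (ii).

We claim that $g_0,g_1$ satisfy \eqref{eq:rearrangement} on every closed
geodesic disk $D$ of radius $2h$. If $D$ meets no collar, both functions
are constant on each $R_\alpha D$. Otherwise $D$ lies in two consecutive
rows $i,i+1$ of one band. By \eqref{eq:room}, its center is at least
$\sqrt{2/J}-22h\ge J^{-1/2}$ from the poles. Hence its longitudes lie
in an interval $[\phi,\phi+w]$ with
\[
 w\le2\arcsin\frac{\sin2h}{\sin J^{-1/2}}\le8h\sqrt J<\gamma.
\]
For $\alpha\in I_c=[c\gamma-\phi,(c+1)\gamma-\phi)$, the disk $R_\alpha D$
therefore lies in columns $c,c+1$. Proposition~\ref{prop:arrays}(ii)
gives a permutation of the columns that matches the tiles at level $i$.
Let $\chi$ translate the intervals $I_c$ according to this permutation.
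Matching tiles differ by a constant modulo $m$, and $\delta m=2\pi$.
The claim follows.

Each row has measure at most $5h/2$. Proposition~\ref{prop:arrays}(iii)
and \eqref{eq:room} give
\begin{equation}\label{eq:energy}
 \|g_\sigma-e^{i\delta\sigma n(\omega_3)}\|^2
 \le J\cdot\frac{5h}2\cdot\frac{10m^2\delta^2}{2m}
 =25\pi Jh\delta\le\frac{\eta^2}4.
\end{equation}

It remains to smooth. Fix a smooth $\psi\ge0$, supported in
$[-1/2,1/2]$, with $\psi(0)>0$. Let $\mathcal K$ be the averaging operator
whose kernel is proportional to $\psi(|\bomega-\bomega'|^2/h^2)$. It is
an $L^2$ contraction, commutes with rotations, and averages over
distances at most $h$. In particular,
$\|\mathcal K\varphi_{\bx_1}-\varphi_{\bx_1}\|\le\kappa|\bx_1|h\le\eta^2/960$.
By \eqref{eq:staircase} and \eqref{eq:energy},
\[
 \|\mathcal Kg_\sigma-e^{i\sigma J\delta/2}\varphi_{\bx_\sigma}\|
 \le\frac\eta2+\frac\eta8+\frac{\eta^2}{960}<\eta.
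\]
Thus $f_\sigma=\mathcal Kg_\sigma/\|\mathcal Kg_\sigma\|$ is admissible
for $\bx_\sigma$ and satisfies (ii). Differentiation of the kernel gives
(iii). The values of $\mathcal Kg_\sigma$ on $C_h(\bomega)$ depend only
on $g_\sigma$ in the concentric disk of radius $2h$, so
\eqref{eq:rearrangement} holds for $\mathcal Kg_0,\mathcal Kg_1$.
Integrating squared moduli along each parallel shows that these two
functions have the same norm. Normalization therefore preserves
\eqref{eq:rearrangement}.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}\label{prop:equal}
Every local estimator of chord $h$ and order $M$ computes the same
statistics from the functions $f_0$ and $f_1$ of
Proposition~\ref{prop:pair}.
\end{proposition}

\begin{proof}
Suppose inductively that $S_1,\ldots,S_{k-1}$ agree for the two
functions and are fixed by every $R_\alpha$. Suppressing these
arguments, \eqref{eq:equivariance} gives
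\[
 W_k(R_\alpha\bomega,f)=R_\alpha W_k(\bomega,f\circ R_\alpha).
\]
By Proposition~\ref{prop:pair}(ii), $S_k(f_\sigma)$ is fixed by
$R_{2\pi/(M+1)}$. The function $\alpha\mapsto R_\alpha S_k(f_\sigma)$ is
then a trigonometric polynomial of degree at most $M$ with period
$2\pi/(M+1)$, so it is constant. Let $\Pi$ be the average of the
operators $R_\alpha$ on tensors. By Fubini's theorem,
\[
 S_k(f_\sigma)=\Pi S_k(f_\sigma)
 =\int_{\Sph^2}\int_0^{2\pi}\Pi W_k(\bomega,f_\sigma\circ R_\alpha)
   \,\frac{d\alpha}{2\pi}\,d\mu(\bomega).
\]
Locality and \eqref{eq:rearrangement} make the inner integral
independent of $\sigma$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The constant function $1$ is admissible for both targets
$\pm(\eta/\kappa)\be_3$, so $\mathfrak R_M\ge\eta/\kappa$. If
\eqref{eq:small-h} holds, Proposition~\ref{prop:equal} also gives
$\mathfrak R_M\ge|\bx_1|/2$, and \eqref{eq:gap} applies. If it fails,
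then $\eta^2/(\kappa h)\le400(M+1)^2\eta/\kappa$, and the first bound
suffices.
\end{proof}

Identity \eqref{eq:rearrangement} holds on each parallel separately.
On the equator it shows that the paired-circle correlations with axis
$\be_3$ and any chord $\eps\le h$ agree for $f_0$ and $f_1$. The lower
bound therefore also covers the fixed Cartesian axes used in \cite{F}.

\begin{corollary}\label{cor:derivatives}
Suppose that each $W_k$ in a local estimator of order $M$ depends on
$f$ only through its value and derivatives at $\bomega$. If
$\kappa\ge400(M+1)^2/\eta$, its error is at least $\eta^2/12000$ for
some admissible pair with
$\|\nabla_{\Sph^2}^jf\|_\infty\le C_j\kappa^j$ for all $j$.
\end{corollary}
\begin{proof}
Apply Propositions~\ref{prop:pair} and \ref{prop:equal} with $h=1/\kappa$.
\end{proof}

Thus the bias occurs for data whose derivatives grow no faster in
$\kappa$ than those of the atoms. The next consequence needs neither
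equivariance nor a bound on tensor order.

\begin{corollary}\label{cor:objective}
Let $h\le\eta/1600$ and $\mathcal J_f(\by)=\int\rho_{\by}(\bomega,f)\,d\mu$,
where each $\rho_{\by}$ is real, $h$-local, and continuous on
$\Sph^2\times C^\infty(\Sph^2)$. There are an admissible pair $(\bx,f)$
and a point $\by\in B_1(0)$ such that
\[
 \mathcal J_f(\by)\le\mathcal J_f(\bx),\qquad
 |\by-\bx|\ge\frac1{6000}\min\Bigl\{1,\frac{\eta^2}{\kappa h}\Bigr\}.
\]
\end{corollary}
\begin{proof}
Take $M=1$ in Proposition~\ref{prop:pair}. Every pair
$(\bx_\sigma,f_\sigma\circ R_\alpha)$ is admissible. By
\eqref{eq:rearrangement}, the mean over $\alpha$ of
$\mathcal J_{f_\sigma\circ R_\alpha}(\bx_1)
-\mathcal J_{f_\sigma\circ R_\alpha}(\bx_0)$
does not depend on $\sigma$. This difference cannot be always positive
for $\sigma=0$ and always negative for $\sigma=1$.
\end{proof}

\begin{remark}[Several targets]
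Let $X\subset B_{1/2}(0)$ consist of $s$ points on the third axis whose
distances are multiples of $\pi/\kappa$. Their atoms are orthonormal
and independent of longitude; let $\Phi_X$ be their synthesis operator.
Take $M=2$ and assume \eqref{eq:small-h}. The frames $f_\sigma\Phi_X$
satisfy \eqref{eq:rearrangement}. By the proof of
Proposition~\ref{prop:equal}, they have the same Gram matrix and the
same continuous generator normal equations. Since
$\|\Phi_X\bm c\|_\infty\le\sqrt s\,|\bm c|$, their ranges have subspace
error at most $\sqrt s\,\eta$ for the clouds $X$ and $X+\bx_1$,
respectively. No choice of spectral readout from the generator matrices
can distinguish these two cases.
\end{remark}

\section{An averaged paired-circle algorithm}\label{sec:upper}

A small $L^2$ perturbation may be large on any one circle. We remove
this difficulty by averaging over all circle axes. Let $\E$ denote the
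mean over uniformly distributed orthonormal pairs $(\bomega,\bv)$.
For $0<q\le\kappa h$, use the chord $\eps=q/\kappa$ in \eqref{eq:pair}
and define
\begin{equation}\label{eq:update}
 \mathcal T_q(\by)=\by+\frac3q\,
 \E\bigl[\bv\,\Im\bigl(e^{-iq\bv\cdot\by}\,\overline{f_-}f_+\bigr)\bigr].
\end{equation}

\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*.}]
\item Set $\by=0$ and $q=\min\{1,\kappa h\}$.
\item While $q<\kappa h$, replace $\by$ by $\mathcal T_q(\by)$ and then
replace $q$ by $\min\{3q/2,\kappa h\}$.
\item Apply $\mathcal T_{\kappa h}$ to $\by$ a further
$\lceil2\log_2(1/\eta)\rceil$ times, and return the result
$\widehat\bx$.
\end{enumerate}
Averaging first over $\bv\perp\bomega$ puts each update in the form
\eqref{eq:estimator}. The algorithm is therefore a local estimator of
chord $h$ and order $1$.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$, $0<\eta\le1/10$, and $0<h\le1$. For every admissible pair,
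\[
 |\widehat\bx-\bx|\le\frac{3\eta}\kappa+\frac{6\eta^2}{\kappa h}.
\]
\end{theorem}

\begin{proof}
After multiplication by a constant phase, write $f=\varphi_{\bx}(A+\xi)$
with $\|\xi\|\le\eta$ and $A=\sqrt{1-\|\xi\|^2}$. Put $\bd=\bx-\by$ and
suppose that $q|\bd|\le1$. Then
\[
 e^{-iq\bv\cdot\by}\,\overline{f_-}f_+
 =e^{iq\bv\cdot\bd}\bigl(A^2+A(\xi_++\overline{\xi_-})
   +\overline{\xi_-}\xi_+\bigr).
\]
We estimate the three contributions to \eqref{eq:update}.

By symmetry, $(3/q)\E[\bv\sin(q\bv\cdot\bd)]=\lambda\bd$ for a scalar
$\lambda$. The inequalities $t^2-t^4/6\le t\sin t\le t^2$ give
$1-q^2|\bd|^2/10\le\lambda\le1$. The first contribution therefore
differs from $\bd$ by at most $(\eta^2+1/10)|\bd|$.

Reversing $\bv$ interchanges $\bomega_+$ and $\bomega_-$. Hence the
second contribution equals
\[
 \frac{6A}q\,\E\bigl[\bv\,\Im(e^{iq\bv\cdot\bd}\xi_+)\bigr].
\]
The point $\bomega_+$ is uniform on the sphere. Given $\bomega_+$, the
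vector $\bv$ is uniform on the circle $\bv\cdot\bomega_+=\eps/2$, so
\[
 \E[\bv\mid\bomega_+]=\frac\eps2\bomega_+,\qquad
 \E[\bv\bv^T\mid\bomega_+]\preceq\frac12I_3.
\]
For a unit vector $\be$, the Cauchy--Schwarz inequality now gives
\[
 |\E[(\bv\cdot\be)\xi_+]|\le\frac{\eps\eta}{2\sqrt3},\qquad
 |\E[(\bv\cdot\be)(e^{iq\bv\cdot\bd}-1)\xi_+]|\le\frac{q|\bd|\eta}2.
\]
The second contribution has norm at most $\sqrt3\,\eta/\kappa+3\eta|\bd|$.
The third has norm at most $(3/q)\E|\xi_-\xi_+|\le3\eta^2/q$.
Consequently,
\begin{equation}\label{eq:contraction}
 |\mathcal T_q(\by)-\bx|
 \le0.41\,|\by-\bx|+\frac{\sqrt3\,\eta}\kappa+\frac{3\eta^2}q
 \qquad\text{if }q|\by-\bx|\le1.
\end{equation}

The condition $q|\by-\bx|\le1$ holds initially. Since $q\le\kappa$, the
right side of \eqref{eq:contraction} is at most $0.62/q$. The condition
thus persists when $q$ is increased by a factor at most $3/2$. After
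the $n$ iterations of Step~3, the error is at most
\[
 \frac{0.41^n}{\kappa h}
 +\frac1{0.59}\Bigl(\frac{\sqrt3\,\eta}\kappa+\frac{3\eta^2}{\kappa h}\Bigr).
\]
The inequality $0.41^n\le0.82\,\eta^2$ completes the proof.
\end{proof}

The constant estimate $0$ has error at most $1$, so
Theorem~\ref{thm:main} is now proved. Theorem~\ref{thm:upper} can also
be applied to each demixed function of a multi-target frame. If each
satisfies \eqref{eq:admissible} for a different target and $h\ge\eta$,
the bottleneck error is at most $9\eta/\kappa$. Dominance in energy
then takes the place of pointwise dominance.

\section{Finite scenes at high frequency}\label{sec:scenes}

The functions in Proposition~\ref{prop:pair} depend on $\kappa$. The
bias example of \cite{F} instead fixes finitely many atoms and lets
$\kappa$ increase. We now determine the least bias in that model.

A \emph{scene at level $\eta$} consists of a finite set
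$\mathcal Z\subset B_1(0)$, a target $\bx\in\mathcal Z$, and a function
\[
 F(\by)=\sum_{\bz\in\mathcal Z}a_{\bz}e^{i\by\cdot\bz},\qquad
 \sum_{\bz}|a_{\bz}|^2=1,\qquad |a_{\bx}|^2\ge1-\eta^2.
\]
The observation $f_\kappa$ is $F(\kappa\bomega)$ divided by its
$L^2(\mu)$ norm. This norm tends to one, and the subspace error tends
to $\sqrt{1-|a_{\bx}|^2}\le\eta$.

\subsection{The cost of replacing shifts by derivatives}

A scene is analytic, so its derivatives at one point determine it. We
therefore impose a stability bound, and in return we drop equivariance
and the bound on order. Fix a Fourier displacement $q$. For
$\kappa\ge q$, rescale the restriction of $f$ to $C_{q/\kappa}(\bomega)$ by
\[
 f^{\bomega}(\bp)
 =f\bigl(\sqrt{1-\kappa^{-2}|P_{\bomega}\bp|^2}\,\bomega
        +\kappa^{-1}P_{\bomega}\bp\bigr),
 \qquad \bp\in\R^3,\quad|\bp|\le q/2.
\]
Give the space $C^r$ of functions on this ball the norm
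$\max_{0\le j\le r}\sup_{\bp,\,|\be|=1}|(\be\cdot\nabla)^ju(\bp)|$.
Consider estimates
\begin{equation}\label{eq:lipschitz}
 \widehat\bx_\kappa(f)
 =\Theta\Bigl(\int_{\Sph^2}W(\bomega,f^{\bomega})\,d\mu\Bigr).
\end{equation}
Here $r$ is any nonnegative integer, $\mathcal X$ is any Banach space,
$W:\Sph^2\times C^r\to\mathcal X$ is continuous,
$W(\bomega,cu)=W(\bomega,u)$ for $|c|=1$, and $\Theta:\mathcal X\to\R^3$.
These objects do not depend on $\kappa$. The estimator has
\emph{sensitivity at most $\Lambda$} if $\Theta$ is
$\Lambda_1$-Lipschitz, every $W(\bomega,\cdot)$ is $\Lambda_2$-Lipschitz
on the ball of radius $2$ in $C^r$, and $\Lambda_1\Lambda_2\le\Lambda$.
Taking the infimum over these estimators, put
\[
 \mathfrak B(\eta,q,\Lambda)=\inf_{\widehat\bx}\
 \sup_{\text{scenes at level }\eta}\ \limsup_{\kappa\to\infty}
 |\widehat\bx_\kappa(f_\kappa)-\bx|.
\]

\begin{theorem}\label{thm:scenes}
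There are absolute constants $c,C>0$ such that, for $0<\eta\le1/10$,
$q\ge1$, and $\Lambda\ge100$,
\[
 \frac{c\,\eta^2}{q+\log\Lambda}\le\mathfrak B(\eta,q,\Lambda)
 \le\frac{C\eta^2}{q+\log\Lambda}.
\]
\end{theorem}

Appendix~\ref{app:scenes} contains the proof. The lower bound does not
depend on the number of derivatives. Dividing the bias by a large
factor $k$ requires either a displacement of order $k$ or a sensitivity
exponential in $k$.

\subsection{The phase-gradient estimate beyond dominance}

For a fixed scene, the cross terms in the generator formula
\eqref{eq:estimates} tend to zero, and
$\by_g\to\sum_{\bz}|a_{\bz}|^2\bz$. If all atoms lie within distance
$R$ of the target, the limiting generator error is at most $R\eta^2$.
Amplitude normalization can more than double this value.

\begin{proposition}\label{prop:phase}
Let $k\ge1$ be an integer and $0<R<1$. For all sufficiently small
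$\eps>0$, there is a scene with target $0$ and $2k$ other atoms within
distance $R$ such that
\[
 \sum_{\bz\ne0}|a_{\bz}|=(1+\eps)|a_0|,\qquad
 \eta^2:=1-|a_0|^2=\frac1{2k+1}+O(\eps),
\]
the functions $f_\kappa$ do not vanish, and
$\lim_{\kappa\to\infty}|\bx^{\rm ph}|=R/k>2R\eta^2$.
\end{proposition}

\begin{proof}
Let $F(\by)$ be the normalized multiple of $g(Ry_3/k)$, where
\[
 g(t)=1-\frac{1+\eps}k\sum_{j=1}^k(\cos jt+i\eps\sin jt).
\]
The coefficient of $e^{\pm ijt}$ is $-(1+\eps)(1\pm\eps)/(2k)$. This
gives both coefficient identities, and $\eta^2<1/(2k)$ for small $\eps$.

For small $\eps$, we have $\Re g>0$ on $\pi/k\le|t|\le\pi$. On
$0<|t|<\pi/k$, the sign of $\Im g$ is opposite to that of $t$, and
$g(0)=-\eps$. Thus $g$ does not vanish, and it crosses the negative real
axis once per period, counterclockwise. The mean of $\Im(g'/g)$ is its
winding number, which is $1$. By periodic averaging,
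\[
 \bx^{\rm ph}=\frac{3R}{2k}\int
 \Im\frac{g'}{g}\Bigl(\frac{\kappa R\omega_3}k\Bigr)P_{\bomega}\be_3\,d\mu
 \longrightarrow\frac Rk\be_3.\qedhere
\]
\end{proof}

\section{Conclusion and prospects}\label{sec:conclusion}

For the classes considered here, a bias of order $\eta^2$ is the price
of comparing phases only over distances of order $1/\kappa$. Among
equivariant local estimators of bounded order, a chord of order
$\eta^2$ is necessary and sufficient for error $O(1/\kappa)$ at high
frequency. A chord of order $\eta$ is necessary and sufficient for
error $O(\eta/\kappa)$. Averaged paired circles achieve both.

The bounds are sharp in order only, and we have not determined the
best constants. For several targets, our upper bound assumes that
demixing has been carried out. The dependence of the local minimax
error on the number and separation of the targets remains open.

\appendix
\section{Proof of the finite-scene bounds}\label{app:scenes}

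For a fixed scene and fixed $q,r$, we have, uniformly in $\bomega$,
\begin{equation}\label{eq:patch-limit}
 f_\kappa^{\bomega}(\bp)=F(\kappa\bomega+P_{\bomega}\bp)+o(1)
 \quad\text{in }C^r.
\end{equation}
The letter $C$ denotes absolute constants.

\subsection{The lower bound}

We construct two periodic step functions with the same phase jumps and
then bandlimit them. For an integer $n\ge2$ to be chosen, put
\[
 T=2q+128n,\qquad \ell=2000T/\eta^2,\qquad b_k=2\pi2^{-k}.
\]
Choose $N$ with $\eta/10<b_N\le\eta/5$, and divide a period of length
$\ell$ into $2^N$ equal slots. Since $2^N<63/\eta$ and $N\le2/\eta$,
each slot is longer than $4NT$. Define unimodular $\ell$-periodic
functions $G_0,G_1$ as follows, centering each modification in a slot
of its own.

For $G_0$, start with the constant $1$. For each $1\le k\le N$, insert
$2^{k-1}$ copies of the values $e^{ib_k},e^{-ib_k}$ on two consecutive
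intervals of length $kT$. Each copy has phase jumps $b_k,-b_{k-1},b_k$;
the value $-b_0=-2\pi$ is not a discontinuity. For $G_1$, start with the
staircase that equals $e^{ijb_N}$ on slot $j$, $0\le j<2^N$. For each
$1\le k<N$, multiply it by $e^{ib_k}$ on $2^k$ intervals of length $kT$.

In a period, both functions have $2^k$ phase jumps $b_k$ for
$1\le k\le N$, $2^k$ phase jumps $-b_k$ for $1\le k<N$, and no others.
A jump $\pm b_k$ is at least $kT$ from every other jump. Write
$\|\cdot\|_*$ for the root mean square over a period. Since
$\sum_k2^kkTb_k^2<80T$,
\begin{equation}\label{eq:step-energy}
 \|G_\sigma-e^{2\pi i\sigma t/\ell}\|_*\le\sqrt{80T/\ell}+b_N\le0.4\,\eta.
\end{equation}

With $\sinc t=\sin t/t$, let $K(t)=c_n\sinc^{2n}(t/(4n))$ have integral
one. Its spectrum lies in $[-1/2,1/2]$. Also $c_n\le1$, because the
power of $\sinc$ exceeds $1/2$ on $[-1,1]$. Integration by parts in
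$\sinc^{(j)}(t)=\frac12\int_{-1}^1(iu)^je^{iut}\,du$ gives
$|\sinc^{(j)}(t)|\le2/|t|$ for all $j\ge0$. Leibniz's rule then gives
$|K^{(j)}(t)|\le(8n/|t|)^{2n}$. Put
\[
 H(t)=\int_{-\infty}^tK-\mathbf 1_{[0,\infty)}(t),\qquad
 \Gamma(t)=t\,(8n/t)^{2n}.
\]
For all $j\ge0$, $|t|\ge1$, and $R>0$,
\begin{equation}\label{eq:tails}
 |H^{(j)}(t)|\le\Gamma(|t|),\qquad
 \int_R^\infty\Gamma\le64n\,(8n/R)^{2n-2}.
\end{equation}

Let $g_\sigma=K*G_\sigma$, a trigonometric polynomial with frequencies
in $[-1/2,1/2]$. We have $\int|t|K\le8n+2\int_{8n}^\infty\Gamma\le136n$,
so convolution changes $e^{2\pi it/\ell}$ by less than $\eta^2/100$.
By \eqref{eq:step-energy},
$\|g_\sigma-e^{2\pi i\sigma t/\ell}\|_*\le0.41\,\eta$ and
$\nu_\sigma:=\|g_\sigma\|_*\in[0.9,1]$. Hence
$F_\sigma(\by)=g_\sigma(y_3)/\nu_\sigma$ is a scene at level $\eta$
with target $(2\pi\sigma/\ell)\be_3$.

We next compare the patches of the two scenes. Fix $\sigma$. Let $t_j$
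be the discontinuities of $G_\sigma$, with phase jumps $\pm b_{k_j}$,
and put $d_j=G_\sigma(t_j+)-G_\sigma(t_j-)$. Then $|d_j|\le b_{k_j}$.
Taking $G_\sigma$ right-continuous, integration by parts gives
$g_\sigma=G_\sigma+\sum_jd_jH(\cdot-t_j)$. The intervals
$I_j=\{t:|t-t_j|<k_jT/2\}$ are disjoint. For $|\tau|\le q/2$, define
\[
 u_t^\sigma(\tau)=
 \begin{cases}
 G_\sigma(t_j-)+d_j\displaystyle\int_{-\infty}^{t+\tau-t_j}K,&t\in I_j,\\[2mm]
 G_\sigma(t),&t\notin\bigcup_jI_j.
 \end{cases}
\]
Up to a constant phase, the first expression depends only on the phase
jump and on $t-t_j$, and the second equals $1$. For $t$ uniform in a
period, $u_t^0$ and $u_t^1$ therefore have the same distribution modulo
phase. By Bernstein's inequality, $u_t^\sigma$, $g_\sigma$, and all
their derivatives are bounded by one.

If $t\notin I_j$, then $|t-t_j|\ge T/2\ge q$ and
$|t+\tau-t_j|\ge|t-t_j|/2$. Moreover,
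\[
 g_\sigma(t+\tau)-u_t^\sigma(\tau)=\sum_{j:\,t\notin I_j}d_jH(t+\tau-t_j).
\]
Let $e_\sigma(t)$ be the supremum over $|\tau|\le q/2$ of the moduli of
this difference and all its derivatives in $\tau$. A period contains at
most $2^{k+1}$ jumps $\pm b_k$, and $T\ge128n$. Thus \eqref{eq:tails} gives
\begin{equation}\label{eq:model-error}
 \int_0^\ell e_\sigma\le\sum_k2^{k+1}b_k\cdot4\int_{kT/4}^\infty\Gamma
 \le Cn\sum_{k\ge1}(4k)^{2-2n}\le C8^{-n}.
\end{equation}
Since $|u_t^0(0)|^2$ and $|u_t^1(0)|^2$ have equal means, it follows
that $|\nu_0-\nu_1|\le C8^{-n}/\ell$.

Now take an estimator \eqref{eq:lipschitz} of sensitivity at most
$\Lambda$. The limiting patches form a compact subset of $C^r$. By
\eqref{eq:patch-limit} and periodic averaging, the statistic for
$F_\sigma$ converges to
\[
 S_\sigma=\int_{\Sph^2}\frac1\ell\int_0^\ell
 W\bigl(\bomega,\ \bp\mapsto\nu_\sigma^{-1}
   g_\sigma(t+\be_3\cdot P_{\bomega}\bp)\bigr)\,dt\,d\mu.
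\]
Replace the patch in this formula by
$\nu_0^{-1}u_t^\sigma(\be_3\cdot P_{\bomega}\bp)$. The resulting integral
is independent of $\sigma$. Both patches have norm at most $2$, so
\eqref{eq:model-error} yields
\[
 |\Theta(S_0)-\Theta(S_1)|\le C\Lambda8^{-n}/\ell.
\]
Choose $n=\lceil\log\Lambda\rceil+n_0$, with an absolute constant $n_0$
for which the right side is at most $\pi/\ell$. The targets are
$2\pi/\ell$ apart. One of the two limiting errors is therefore at least
\[
 \frac\pi{2\ell}=\frac{\pi\eta^2}{4000(2q+128n)}
 \ge\frac{c\,\eta^2}{q+\log\Lambda}.
\]

\subsection{The upper bound}

We lengthen the shift by Taylor extrapolation. Put $L=\log(\Lambda/63)$
and $T=q+L$, and choose $r$ with $L^{r+1}/(r+1)!\le\eta^2$. For
$u\in C^r$ and a unit vector $\bv$, let
\[
 \widetilde u(\bv,t)=
 \begin{cases}
 u((t-q/2)\bv),&0\le t\le q,\\[1mm]
 \displaystyle\sum_{j=0}^r\frac{(t-q)^j}{j!}(\bv\cdot\nabla)^ju(q\bv/2),
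 &q<t\le T.
 \end{cases}
\]
Let $\mathcal X$ be the space of continuous functions of $(\by,t)$,
$|\by|\le3$, $0\le t\le T$, with the supremum norm. Define
$W(\bomega,u)(\by,t)$ as the mean over unit vectors $\bv\perp\bomega$ of
\[
 e^{-it\bv\cdot\by}\,\overline{u(-q\bv/2)}\,\widetilde u(\bv,t).
\]
This map is continuous, phase invariant, and $4e^L$-Lipschitz in $u$ on
the ball of radius $2$.

Insert \eqref{eq:patch-limit}. The cross terms tend to zero by the
Riemann--Lebesgue lemma. The statistic thus has a limit $S_F$, which is
within $\eta^2$ of $\sum_{\bz}|a_{\bz}|^2\sinc(t|\bz-\by|)$ by the choice
of $r$. With $\Sigma_{\bx}(\by,t)=\sinc(t|\bx-\by|)$, we obtain
$\|S_F-\Sigma_{\bx}\|\le3\eta^2$.

Let $F,F'$ have targets $\bx,\bx'$ at distance $d>0$. Take
$t=\min\{T,1/d\}\ge1/2$ and $\by=\bx-(\bx'-\bx)/(td)$. Then $|\by|\le3$.
Since $\sinc'\le-0.3$ on $[1,2]$,
\[
 6\eta^2+\|S_F-S_{F'}\|\ge\sinc1-\sinc(1+td)\ge0.3\min\{Td,1\}.
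\]
If $Td>1$, this gives $\|S_F-S_{F'}\|\ge0.24>d/9$. In all cases, therefore,
\begin{equation}\label{eq:modulus}
 |\bx-\bx'|\le20\eta^2/T+9\|S_F-S_{F'}\|.
\end{equation}
Following McShane's extension formula \cite{Mc}, define
\[
 \Theta_i(S)=\inf_{(\bx',F')}\bigl\{x_i'+9\|S-S_{F'}\|\bigr\},
 \qquad i=1,2,3,
\]
where the infimum is over scenes at level $\eta$. Each $\Theta_i$ is
$9$-Lipschitz, and \eqref{eq:modulus} gives
$x_i-20\eta^2/T\le\Theta_i(S_F)\le x_i$. The sensitivity is at most
$36\sqrt3\,e^L\le\Lambda$, and the limiting error is at most
$20\sqrt3\,\eta^2/T$. Since $q+\log\Lambda\le6T$,
Theorem~\ref{thm:scenes} follows. \qed

\end{document}
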